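# Only the Winner Pays: $\epsilon$-Best-Arm Identification under an Unknown Tariff

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\epsilon$-best-arm identification when pulling an arm with expected reward $w$ costs $f(w)$, for a nondecreasing tariff $f$. For $f(w)=w$, it is known that the cost can be linear in the total price of the arms, with no dependence on their number. We show that such a guarantee is possible if and only if $f$ vanishes at most polynomially at zero, and we determine its optimal coefficient for every $f$, up to universal constants. A single algorithm, which receives no information about prices, attains all of these optima. In this algorithm, only the returned arm incurs a number of pulls that depends on the number of arms. The algorithm supports heavy-tailed and arbitrarily dependent rewards, and infinitely many arms.

## 1 Introduction

Consider an advertiser who tries out many search expressions in order to find one with a near-maximal click rate. The platform charges more for expressions that attract more clicks, but not necessarily in proportion. It may offer volume discounts, charge a premium for popular expressions, or give away unpopular ones. The advertiser may not even learn the prices until the invoice arrives.

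Sabato [15] introduced the *Pay-Per-Reward* setting of multi-armed bandits (MAB), which covers the proportional case: a pull of arm $i$ costs its expected reward $w_i$. The algorithm of [15] finds an $\epsilon$-best arm with probability $1-\delta$ at a cost of $O(W\log(1/\delta)\max(1/\epsilon^2,V/\epsilon))$, where $W=\sum_i w_i$ and $V$ measures the dependence between arms. The number of arms $K$ does not appear. That algorithm relies on proportionality. Since the rewards measure the prices, it can discard a constant fraction of the total price in each round.

We ask what happens when a pull costs $f(w_i)$. For which tariffs $f$ can $F=\sum_i f(w_i)$ take the place of $W$, and does the algorithm need to know $f$?

*Our contribution.* We answer both questions. A bound that is linear in $F$ and free of $K$ exists exactly when $f$ is bounded below by a constant times a power of its argument. We give the optimal coefficient of $F$ for every tariff, and show that knowing the tariff improves it by at most a constant factor. For $f(w)=w$, this removes $V$ from the bound of [15] and shows that the resulting bound is optimal.

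The upper bounds follow from a guarantee on individual arms. Our algorithm, MAB-Auction, pulls any given arm $O(\log(1/\delta)/\epsilon^2)$ times with high probability, *unless it returns that arm*. This holds even for an arm that is tied with the best one. The returned arm receives additional pulls, at most $O(\log(K)/\epsilon^2)$. We prove instance-specific versions of both bounds for arbitrary hidden prices. Under mild conditions on the expected rewards, they are optimal on every instance in which the $\epsilon$-best arms have comparable prices, up to replacing $\log(1/\delta)$ by $\log(1/\delta)+\log\log(1/\epsilon)$.

**Paper structure.** Related work is discussed next, and Section 2 gives the setting. Section 3 states the results, Section 4 describes the algorithm, and Section 5 contains the proofs. We conclude in Section 6. Two auxiliary lemmas are proved in the appendices.

### 1.1 Related work

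For unit costs, [7] showed that $O(K\log(1/\delta)/\epsilon^2)$ pulls suffice, [13] gave a matching lower bound, and [8] sharpened the constant. These algorithms control only the total number of pulls. In median elimination [7], both finalists are pulled $K^{\Omega(1)}/\epsilon^2$ times. In [8], polynomially many arms are each pulled $\Omega(\log(K)/\epsilon^2)$ times. The optimal total for exact identification on each Gaussian instance was recently determined; see [3, 18]. Non-uniform costs were studied in [11, 14, 17]. There, the algorithm observes the costs or knows the cost function, and optimality is asymptotic for a fixed number of arms.

The closest work on individual arms is [16]; see also [5]. For exact identification of Gaussian arms with gaps $\Delta_m$, it shows that the best arm needs $\Omega(\max_m\Delta_m^{-2}\log(m/\delta))$ pulls. Our quantity $\tau$ below is an analogue of this expression. Our lower bound adapts the idea of [16] that many arms initially look like the best one. The algorithms of [9, 16] avoid $\log K$ in the terms of the suboptimal arms. However, their bounds diverge near ties, and they can pull the best arm as often as all the other arms together. Per-element costs in comparison problems were studied in [1].

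Testing one arm at a time, in stages of growing length, is a technique from streaming MAB [4, 10]. Bounding the pulls of an arm by the time at which it falls below a threshold is central to [12], where many near-optimal arms pose a difficulty. Our estimator combines median-of-means [2] with the intersection of confidence intervals used in [6].

## 2 Setting and Preliminaries

There are $K\geq2$ arms, with non-negative rewards $X_i$ and *weights* $w_i=\mathbb E[X_i]$. We allow $K=\infty$ (see Section 4), in which case the weights are assumed positive and summable. Pulling a set of arms reveals the corresponding coordinates of a fresh copy of the reward vector. The joint distribution of this vector is arbitrary, subject to the following assumption from [15].

**Assumption 2.1.** *For all $i$, $\mathrm{Var}(X_i)\le w_i\le1$.*

In the analysis, the arms are numbered so that $w_1\ge w_2\ge\cdots$. Arm $i$ is *$\epsilon$-best* if $w_i\ge w_1-\epsilon$. We assume throughout that $\epsilon\le1/16$ and $\delta\le10^{-4}$.

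Arm $i$ has a *price* $c_i\ge0$, which is fixed in advance and is not revealed during the run. The cost of a run is $\sum_ic_iN_i$, where $N_i$ is the number of pulls of arm $i$. The returned arm is denoted by $r$. A *tariff* is a nondecreasing function $f:[0,1]\to[0,\infty)$ with $f(1)>0$. It induces the prices $c_i=f(w_i)$.

Let $d(w,v):=w\log(w/v)-w+v$ be the KL divergence between Poisson distributions with means $w$ and $v$. The following properties are proved in Appendix A.

**Lemma 2.2.** *For $w\geq 0$ and $v>0$, $(\sqrt w-\sqrt v)^2\le d(w,v)\le(w-v)^2/v$. For $w>v>0$, the function $d$ increases in $w$ and decreases in $v$, and:*

*(a) $D/6\le d(w,v)\le4D$, where $D=\frac{(w-v)^2}{w}\log\frac{ew}{v}$;*

*(b) $d(2w-v,v)\le4d(w,v)$;*

*(c) $\log(w/v)\le12\,d(w,v)/(w-v)$.*

We work with square roots of weights. Define
$$u:=w_1+\epsilon,\qquad x_i:=\sqrt{w_i},\qquad G_i:=\sqrt u-x_i,\qquad \tau:=\sup_{i\ge2}\frac{\log i}{d(u,w_i)}.$$
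Arms of weight zero contribute zero to $\tau$. Since $w_i\le W/i$, Lemma 2.2(a) shows that $\tau$ is finite. We have
$$\frac{u-w_i}{2\sqrt u}\le G_i\le\frac{u-w_i}{\sqrt u},\qquad G_i\ge G_1\ge\frac\epsilon3,\qquad G_i\le4G_1\ \text{ if $i$ is $\epsilon$-best}.\tag{1}$$

Let $\varphi(x,t):=t^2\log(e(1+t/x))$, which is $\infty$ for $x=0$. This function increases in $t$ and is at least $t^2$. By concavity of the logarithm, $\varphi(x,\kappa t)\ge\kappa^3\varphi(x,t)$ for $\kappa\in(0,1]$. By (1) and Lemma 2.2(a), $\varphi(x_i,G_i)\ge d(u,w_i)/32$. Hence, for arms of positive weight,
$$\log i\le32\,\tau\,\varphi(x_i,G_i).\tag{2}$$

The next lemma is proved in Appendix B. We call its estimator an *$n$-estimate* of $x_i$.

**Lemma 2.3.** *For every $n\ge1$, there is an estimator $\hat x\in[0,1]$, computed from $\lceil2^{16}n\rceil$ pulls of arm $i$, such that for all $t>0$ with $nt^2\ge1$,*
$$\mathbb P[|\hat x-x_i|\ge t]\le\exp(-n\varphi(x_i,t))\le\exp(-nt^2).$$
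*If all the observed rewards are zero, then $\hat x=0$.*

Finally, with $\log_2^+:=\max(\log_2,0)$, define
$$b(t):=\frac1{t^2}\log\frac{2+\log_2^+(t/\epsilon)}{\delta}.$$
This function is decreasing, and $3b(2t)\le b(t)\le4b(2t)$. In particular, $b(G_i)=O(\log(1/\delta)/\epsilon^2)$ for all $i$. Here and below, asymptotic notation hides only universal constants.

## 3 Main results

Let $\gamma_i:=G_{\max(i,2)}$. MAB-Auction takes only $\epsilon$ and $\delta$ as parameters.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and fix any prices. With probability at least $1-\delta$, MAB-Auction returns an $\epsilon$-best arm $r$, at a cost of*
$$O\Big(\sum_ic_i\,b(\gamma_i)+c_r\,\tau\Big).$$

Giving one arm price 1 and all others price 0 yields the per-arm guarantee stated in the introduction.

The next theorem shows that both terms are needed, even for an algorithm tailored to the weights and prices. Call an algorithm *correct* if it returns an $\epsilon$-best arm with probability at least $1-\delta$ on every instance of $K$ independent Poisson arms with weights in $[0,1]$. These instances satisfy Assumption 2.1.

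**Theorem 3.2.** *Let $K<\infty$. Fix any prices, and any weights with $8\epsilon\le w_1\le1-2\epsilon$ and $w_2\ge w_1/2$. Let $c_{\min}$ be the lowest price of an $\epsilon$-best arm. Run a correct algorithm on independent Poisson arms with these weights and prices, presented in a uniformly random order. With probability at least $1/2$, its cost is*
$$\Omega\Big(\sum_ic_i\,\frac{\log(1/\delta)}{\gamma_i^2}+c_{\min}\,\tau\Big).$$

If all $\epsilon$-best arms have price $O(c_{\min})$, the two bounds differ by a factor of $O(1+\log\log(1/\epsilon)/\log(1/\delta))$. In particular, this holds for every price vector when the $\epsilon$-best arm is unique.

For a tariff $f$, let $R(f)$ be the infimum of the numbers $R$ with the following property. Some algorithm, which may know $f$ and $K$, returns an $\epsilon$-best arm at a cost of at most $R\cdot F$ with probability at least $1-\delta$, on every finite instance satisfying Assumption 2.1. Define
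$$\Lambda(f):=\sup_{0<v<w-\epsilon,\ w\le1}\frac{\log(f(w)/f(v))}{d(w,v)},$$
with $\Lambda(f):=\infty$ if $f$ vanishes at a positive point.

**Theorem 3.3.** *For every tariff $f$,*
$$R(f)=\Theta\Big(\frac{\log(1/\delta)}{\epsilon^2}+\Lambda(f)\Big).$$
*MAB-Auction attains this bound for every $f$, also when $K=\infty$. Moreover, $R(f)<\infty$ if and only if there is some $\alpha\geq0$ such that $f(v)\ge f(1)(v/e)^\alpha$ for all $v\in(0,1]$. In this case, $R(f)=O((\log(1/\delta)+\alpha)/\epsilon^2)$.*

Evaluating $\Lambda$ with Lemma 2.2 gives the following examples.

| Tariff $f(w)$ | Order of $R(f)$ |
|---|---|
| $w^\alpha$, $\alpha>0$ | $\log(1/\delta)/\epsilon^2+\alpha/\epsilon$ |
| $1$ for $w<1/2$, and $\kappa\ge1$ otherwise | $\log(\kappa/\delta)/\epsilon^2$ |
| $\max(w-1/2,0)$, or $e^{-1/w}$ | $\infty$ |

## 4 The MAB-Auction algorithm

The algorithm uses one universal constant $C_1$, which is chosen in the analysis. Set $\lambda:=C_1\log(1/\delta)$ and $n_l:=C_1b(2^{-l})$, so that $n_l\ge\lambda4^l$.

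The subroutine Screen discards arms that appear to lie below a given value $y$. Each estimate $\hat x_{i,l}$ is computed at most once, and is stored for all later calls.

**Subroutine** Screen$(y,k)$

1. Let $S$ be the set of all arms.
2. For $l=1,\ldots,k$:
   - Pull together the arms $i\in S$ that have no stored $\hat x_{i,l}$, and store an $n_l$-estimate $\hat x_{i,l}$ for each.
   - Set $S\leftarrow\{i\in S:\hat x_{i,l}\ge y-2^{-l}\}$.
3. Output $S$.

**Algorithm 1** MAB-Auction

*Phase 1: look for a clear winner.*

1. For rounds $k=1,2,\ldots$, with $t=2^{-k}$:
   - Scan the multiples $y$ of $t$ in $[\epsilon/t,1]$ in decreasing order, until Screen$(y,k)\ne\emptyset$. If there is no such $y$, go to Phase 2.
   - If Screen$(y-4t,k)$ is a single arm $a$, compute a fresh $n_k$-estimate of $x_a$. If this *confirming estimate* is at least $y-3t$, **return** $a$.

*Phase 2: descending auction.*

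2. Set $y\leftarrow1$, and set the counters $z_1,z_2,\ldots$ to $0$.
3. While $y\ge\sqrt\epsilon/2$:
   - Let $\eta=2^{-k}$ be the largest power of two that is at most $\epsilon/(16y)$.
   - *Audition* the arms $i\in$ Screen$(y,k)$ one at a time. The audition of $i$ runs in stages $j=1,2,\ldots$:
     - Increment $z_j$, and compute a fresh $(\lambda4^j/\eta^2)$-estimate $Y_j$ of $x_i$.
     - If $Y_j<y-2\eta+2^{-j/2}\eta$, *reject* $i$ and end its audition.
     - Otherwise, if $z_j\le\exp(\lambda4^j/2)$, **return** $i$.
   - Set $y\leftarrow y-\eta$.
4. **Return** an arbitrary arm.

The main challenge is that some arm must undergo a long test, and no other arm may come close to completing one. A fixed rejection threshold does not achieve this, since an arm near the threshold can survive for a long time and then be rejected. The threshold in an audition therefore *decreases* from stage to stage, by steps that shrink more slowly than the noise. A late rejection then requires two estimates of the same arm to disagree. This is unlikely whatever the weight of the arm.

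The counters decide how long the final test must be. An arm is returned once it passes a stage that few auditions have reached, so the union bound is over these auditions rather than over all arms. Every audition is finite, since the first visit to a stage ends in a rejection or a return. Phase 1 avoids estimating the best arm to accuracy $\epsilon$ when it is far ahead of the others.

**Supporting an unbounded number of arms.** For $K=\infty$ we assume, as in [15], that a simultaneous pull yields a finite list of non-zero rewards. Then only finitely many stored estimates are non-zero. Thus every set handled by the algorithm is finite or cofinite, and only finitely many arms are auditioned. The absence of $V$ matters mainly in this case, since finitely many arms can always be pulled separately.

## 5 Analysis

### 5.1 The upper bound

Let $B_i:=C_1b(G_i)$, so that $B_i\geq\lambda/G_i^2$. Call a quantity *negligible* if it is $O(e^{-\beta\lambda})$ for a universal $\beta>0$. We assume that $C_1$ is sufficiently large, and hidden constants do not depend on $C_1$ until we fix it. Every estimate is computed from fresh pulls, so Lemma 2.3 applies to it conditionally on the past. We never use independence between arms.

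The values of $y$ in the loop of Phase 2 form a deterministic finite sequence of *levels*. The step $\eta$ is nondecreasing along this sequence, and $\eta\le y/4$ because $\epsilon\le4y^2$. Let $y^*$ be the first level that is at most $x_1$, if there is one. It exists when $x_1\ge\sqrt\epsilon$, since every level above $\sqrt\epsilon$ is followed by another level. Call the levels down to and including $y^*$ *relevant*. If $y^*$ does not exist, all levels are relevant.

A relevant level satisfies $y\ge x_1-\eta$, and hence $\sqrt u\le x_1+\sqrt\epsilon\le4y$. Together with (1), this gives
$$y\ge x_1-\eta,\qquad \sqrt u\le4y,\qquad\frac{\epsilon}{32y}<\eta\le\min\Big(\frac y4,\frac{G_1}2\Big).\tag{3}$$

For the analysis, we *halt* the run if it stores an estimate with $|\hat x_{1,l}-x_1|\ge2^{-l}$, or if it completes level $y^*$ without returning. All events and counts below refer to this version of the run. Thus arm 1 belongs to every output of Screen$(y,k)$ with $y\le x_1$. Define the following events.

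- $E_0$: every stored $\hat x_{1,l}$ has error less than $2^{-l}$, and every confirming estimate of a round $k$ has error less than $2^{-k}$.
- $E_1$: arm 1 is not rejected at level $y^*$.
- $E_2$: no audition at a level $y$ returns an arm with $x_i<y-3\eta$.

We state four lemmas, deduce Theorem 3.1, and then prove them.

**Lemma 5.1.** *The events $E_0,E_1,E_2$ fail with negligible probability. If they all hold, the run is not halted, and it returns an $\epsilon$-best arm.*

**Lemma 5.2.** *The number of pulls of arm $i$, excluding an audition that returns it, is at most $O(B_i)+T_i$, where $T_i\ge0$ and $\mathbb E[T_i]/B_i$ is negligible.*

**Lemma 5.3.** *Except with negligible probability, an audition that returns an arm uses $O(B_1+\tau)$ pulls.*

**Lemma 5.4.** *Either $B_1=O(B_2+\tau)$, or $N_1=O(B_2+\tau)$ except with negligible probability.*

*Proof of Theorem 3.1.* By Lemma 5.2 and Markov's inequality, we have $T_1\le B_1$ and $\sum_{i\ge2}c_iT_i\le\sum_{i\ge2}c_iB_i$, except with negligible probability. Fix $C_1$ so that these inequalities and the conclusions of the other lemmas hold together with probability at least $1-\delta$.

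Then $r$ is $\epsilon$-best, so $B_1=O(B_r)$ by (1). If arm 2 is $\epsilon$-best, then also $B_1=O(B_2)$, and Lemmas 5.2 and 5.3 give the claimed cost.

Otherwise $r=1$. The other arms then cost $O(\sum_{i\ge2}c_iB_i)$, and $N_1=O(B_1+\tau)$. In both cases of Lemma 5.4, we conclude that $N_1=O(B_2+\tau)$. $\square$

*Proof of Lemma 5.1.* Only indices $l$ with $2^{-l}>\epsilon/32$ are used. Summing over them, $E_0$ fails with probability at most
$$2\sum_l\Big(\frac{\delta}{2+\log_2^+(2^{-l}/\epsilon)}\Big)^{C_1}=O(e^{-\lambda}).$$
All audition thresholds lie between $y-2\eta$ and $y-\eta$, and an estimate in stage $j$ errs by $\eta$ or more with probability at most $\exp(-\lambda4^j)$. Hence $E_1$ fails with probability at most $\sum_j\exp(-\lambda4^j)$. Only the first $\exp(\lambda4^j/2)$ executions of stage $j$ can return an arm. Hence $E_2$ fails with probability at most $\sum_j\exp(-\lambda4^j/2)$.

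Now assume the three events. If level $y^*$ is reached, then arm 1 passes Screen, and it is returned unless another arm is returned first. Thus the run is not halted.

If Phase 1 returns $a$, then $x_1\ge x_a>y-4t$. So arm 1 belongs to Screen$(y-4t,k)=\{a\}$, and $a=1$.

Consider a return in Phase 2. If $x_1<\sqrt\epsilon$, every arm is $\epsilon$-best. Otherwise $y^*$ exists. Let $\eta^*$ be its step. By $E_2$ and (3), $x_r\ge y^*-3\eta^*\ge x_1-4\eta^*$ and $x_1\le5y^*/4$. Therefore $w_1-w_r\le8x_1\eta^*\le8x_1\epsilon/(16y^*)\le\epsilon$. $\square$

We record two facts for the remaining proofs. First, every call Screen$(y,k)$, and every relevant level $y$ with step $2^{-k}$, satisfies
$$y\ge\sqrt u-21\cdot2^{-k}.\tag{4}$$
To see this, put $t=2^{-k}$ and $y'=y+5t$. In Phase 1, the scan ends no later than its first value that is at most $x_1$. So every scanned value is at least $\max(x_1-t,\epsilon/t)$, and the additional call is lower by $4t$. Together with (3), this shows that $y'\ge\max(x_1,\epsilon/(32t))$ in both phases. Hence $u=x_1^2+\epsilon\le y'^2+32ty'\le(y'+16t)^2$, which is (4).

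Second, for an arm $i$ and a relevant level $y$, put $\zeta:=(y-x_i)/\eta$. Call the pair $(i,y)$ *near* if $\zeta\le3$, and *far* otherwise. By (4),
$$G_i\le(\zeta+21)\eta.\tag{5}$$
For a fixed arm, only $y^*$ can have $\zeta\le0$. The positive values of $\zeta$ are at least 1 apart, because moving up one level adds the step of the higher level to $y$ and does not increase $\eta$. Thus each arm belongs to at most four near pairs.

*Proof of Lemma 5.2.* We first count the pulls in Screen. Confirming estimates at most double this count. Let $l_i$ be the smallest $l$ with $2^{-l}\le G_i/44$. The estimates with $l\le l_i$ use $O(B_i)$ pulls. For $l\ge l_i$, (4) shows that $\hat x_{i,l+1}$ is computed only if
$$\hat x_{i,l}\ge\sqrt u-22\cdot2^{-l}\ge x_i+G_i/2.$$
This has probability at most $\exp(-n_lG_i^2/4)\le\exp(-\lambda4^{l-l_i})$. The expected number of pulls for these later estimates is therefore $O(B_i)\sum_{s\ge0}4^se^{-\lambda4^s}$, which is a negligible multiple of $B_i$.

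Next, consider one audition, conditionally on the past. A rejection in stage 1 uses $O(\lambda/\eta^2)$ pulls. A rejection in stage $j\ge2$ implies
$$Y_{j-1}-Y_j>(\sqrt2-1)\,2^{-j/2}\eta.$$
One of these two estimates then errs by at least $2^{-j/2}\eta/5$. Whatever the value of $x_i$, this has probability at most $2\exp(-\lambda2^j/100)$. Such an audition uses $O(\lambda4^j/\eta^2)$ pulls. Summing over $j$, the expected number of pulls spent on a rejection after stage 1 is a negligible multiple of $\lambda/\eta^2$.

It remains to sum over the levels. By (5), $\lambda/\eta^2\le(\zeta+21)^2B_i$. So the near pairs contribute $O(B_i)$ pulls, plus a term whose expectation is a negligible multiple of $B_i$. For a far pair, an audition takes place only if $\hat x_{i,k}\ge x_i+(\zeta-1)\eta$. The expected contribution of all far pairs is thus
$$O(B_i)\sum_{\zeta>3}(\zeta+21)^2e^{-\lambda(\zeta-1)^2}.$$
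Since the values of $\zeta$ are at least 1 apart, this is also a negligible multiple of $B_i$. $\square$

*Proof of Lemma 5.3.* Let $A$ be a large universal constant, and let $J$ be the smallest $j\ge2$ with $\lambda4^j/G_1^2\ge A\tau$. We bound the expected number of auditions that reach stage $J$.

For a near pair, (3) and (5) give $x_i\ge y/4\ge\sqrt u/16$ and $G_i\le12G_1$. Hence $\varphi(x_i,G_i)=O(G_1^2)$. By (2), $\log i=O(\tau G_1^2)$, which is at most $\lambda4^J/4$ if $A$ is large enough. So there are at most $4\exp(\lambda4^J/4)$ near pairs.

For a far pair, reaching stage $J$ requires $Y_{J-1}\ge x_i+s$, where $s=(\zeta-2)\eta$. By (5), $s\ge G_i/24$. Here $Y_{J-1}$ is an $n$-estimate with $n=\lambda4^{J-1}/\eta^2\ge A\tau/4$. Using (2), for large enough $A$,
$$n\varphi(x_i,s)\ge\frac{ns^2}2+\frac{n\varphi(x_i,G_i)}{2\cdot24^3}\ge\lambda(\zeta-2)^2+2\log i.$$
Summing $i^{-2}e^{-\lambda(\zeta-2)^2}$ over all far pairs gives at most 1.

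The final value of $z_J$ therefore has expectation at most $5\exp(\lambda4^J/4)$. By Markov's inequality, it exceeds $\exp(\lambda4^J/2)$ with negligible probability. If it does not, then no audition continues past stage $J$.

Under $E_2$, a returning audition has $y\le x_1+3\eta\le x_1+3y/4$. So $y\le4\sqrt u$, and $\eta\ge G_1/128$ by (1) and (3). This audition uses $O(\lambda4^J/G_1^2)=O(B_1+\tau)$ pulls. $\square$

*Proof of Lemma 5.4.* Let $k_0$ be the smallest $k$ with $2^{-k}\le G_2/24$ and $n_k\ge1024\tau$, and put $t_0=2^{-k_0}$. Then $n_{k_0}=O(B_2+\tau)$. If $t_0<6G_1$, then $B_1=O(n_{k_0})$, and we are done. So assume that $t_0\ge6G_1$. It suffices to show that Phase 1 returns by round $k_0$, except with negligible probability.

For $i\ge2$, we have $x_1-6t_0-x_i=G_i-G_1-6t_0\ge G_i/2$. By (2),
$$n_{k_0}\varphi(x_i,G_i/2)\ge\frac{n_{k_0}t_0^2}2+\frac{n_{k_0}\varphi(x_i,G_i)}{16}\ge\frac\lambda2+2\log i.$$
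Hence, except with negligible probability, no arm $i\ge2$ receives an estimate $\hat x_{i,k_0}\ge x_1-6t_0$. Assume this event and $E_0$.

No round $k\le k_0$ moves to Phase 2. Indeed, arm 1 passes Screen at $y_0:=\max(t,t\lfloor x_1/t\rfloor)$, and $y_0\ge\max(t,x_1/2)$. If $y_0$ were below the scanned range, then $t^2<\epsilon$ and $tx_1<2\epsilon$. This would give $t\sqrt u<3\epsilon$, and thus $t<6G_1$, a contradiction.

If round $k_0$ is reached, its scan stops at some $y\ge x_1-t_0$. Every arm in Screen$(y-4t_0,k_0)$ has $\hat x_{i,k_0}\ge x_1-6t_0$. So this set and its non-empty subset Screen$(y,k_0)$ both equal $\{1\}$. Consequently $y-t_0\le\hat x_{1,k_0}<x_1+t_0$. The confirming estimate exceeds $x_1-t_0>y-3t_0$, and arm 1 is returned. $\square$

### 5.2 The lower bound

In this subsection $K<\infty$ and the arms are independent and Poisson, so we may assume that they are pulled one at a time. Let $g$ be the number of $\epsilon$-best arms.

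**Lemma 5.5.** *Under the assumptions of Theorem 3.2, let $\nu_i:=\log(1/\delta)/(4000\gamma_i^2)$. Then $\mathbb P[N_i\le\nu_i]\le1/10$ for every $i$.*

**Lemma 5.6.** *There is a universal constant $A'$ such that the following holds for any weights with $\tau\ge A'g/G_2^2$. If the arms are presented in a uniformly random order, then every algorithm satisfies $\mathbb P[r\text{ is }\epsilon\text{-best and }N_r\le\tau/4]\le1/10$.*

*Proof of Theorem 3.2.* Apply Lemma 5.5 and Markov's inequality to $\sum_ic_i\nu_i\mathbb I[N_i\le\nu_i]$. It follows that with probability at least $4/5$, the cost is at least $\frac12\sum_ic_i\nu_i$.

Suppose that $\tau<A'g/G_2^2$. By (1), $\gamma_i\le4G_2$ for $i\le g$. Hence $c_{\min}\tau=O(\sum_ic_i\nu_i)$, and we are done.

Otherwise, by Lemma 5.6, the cost is at least $c_{\min}\tau/4$ with probability at least $9/10-\delta$. Both bounds then hold together with probability at least $1/2$. $\square$

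*Proof of Lemma 5.5.* We use a standard change of measure [13]. Fix the order of the arms. Let $E\subseteq\{N_i\le\nu_i\}$ be an event of the run that has probability at most $\delta$ when $w_i$ is changed to some $w'$. This event is determined by the first $\lfloor\nu_i\rfloor$ rewards of arm $i$, the rewards of the other arms, and the internal randomness of the algorithm. If $p:=\mathbb P[E]\ge1/20$, the data-processing inequality gives
$$\nu_i\,d(w_i,w')\ge p\log\frac p{e\delta}\ge\frac{\log(1/\delta)}{40}.$$
Thus $\mathbb P[E]<1/20$ whenever $d(w_i,w')\le80\gamma_i^2$. We split $\{N_i\le\nu_i\}$ into two events.

For the event that $N_i\le\nu_i$ and $i$ is not returned, take $w'=w_1+2\epsilon$. This makes $i$ the only $\epsilon$-best arm, and $d(w_i,w')\le4(u-w_i)^2/u\le16\gamma_i^2$.

The event that $N_i\le\nu_i$ and $r=i$ has probability at most $\delta$ if $i$ is not $\epsilon$-best. If it is $\epsilon$-best, take $w'=w_2-2\epsilon\ge u/5$. After this change $i$ is not $\epsilon$-best. Since $0<w_i-w'\le2(u-w_2)$, we have $d(w_i,w')\le20(u-w_2)^2/u\le80\gamma_i^2$. $\square$

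*Proof of Lemma 5.6.* Let $m$ attain the supremum in the definition of $\tau$, and let $n=\lfloor\tau/4\rfloor$. Then $\log m=\tau d(u,w_m)\ge\tau G_2^2\ge A'g$. For large enough $A'$, we therefore have $m\ge6400g^2$ and $n\ge2880g/G_2^2$.

Fix an arm $a\le g$. Let $P_j$ be the law of the first $n$ rewards of arm $j$. Let $\mathcal T$ be the set of sequences of length $n$ whose sum is at most $nw_a+\sqrt{20gnu}$. By Chebyshev's inequality, $P_a(\mathcal T)\ge1-1/(20g)$. For $g<j\le m$ we have $0<w_j<w_a$. On $\mathcal T$, Lemma 2.2(c) and (1) give
$$\log\frac{dP_a}{dP_j}\le n\,d(w_a,w_j)+\sqrt{20gnu}\,\log\frac u{w_j}\le n\,d(u,w_j)\Big(1+\frac{12}{G_2}\sqrt{\frac{20g}n}\Big).$$
The right-hand side is at most $2n\,d(u,w_m)\le\frac12\log m$. Hence $Q:=P_a(\cdot\mid\mathcal T)$ satisfies $P_j\ge\pi Q$, where $\pi:=1/(2\sqrt m)$.

We can therefore generate the rewards as follows. Independently, *mark* arm $a$ with probability $P_a(\mathcal T)$, and mark each arm $g<j\le m$ with probability $\pi$. Draw the first $n$ rewards of each marked arm from $Q$, and those of each unmarked arm from its residual distribution.

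We claim that if $s$ arms are marked, including $a$, then $\{r=a,\ N_a\le n\}$ has conditional probability at most $1/s$. To prove this, condition on:

- the set of marked arms, and the internal randomness of the algorithm;
- the positions and rewards of the unmarked arms;
- the first $n$ rewards at each remaining position;
- the rewards of each marked arm after its first $n$.

The assignment of the marked arms to the $s$ remaining positions is still uniform, and it determines the run. We show by induction on $s$ that at most $(s-1)!$ assignments lead to the event. This is trivial for $s=1$.

The run does not depend on the assignment until one of these positions is pulled for the $(n+1)$-st time. If this never happens, the returned position, if any, is fixed, and at most $(s-1)!$ assignments place $a$ there. Otherwise, the first such position is fixed, and it must hold one of the $s-1$ marked arms other than $a$. For each choice, we can treat that arm as unmarked, which leaves at most $(s-2)!$ assignments by induction. This proves the claim.

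The number of marked arms other than $a$ is binomial with parameters $m-g$ and $\pi$. Using $\mathbb E[1/(1+\mathrm{Bin}(M,\pi))]\le1/((M+1)\pi)$, we obtain
$$\mathbb P[r=a,\ N_a\le n]\le\frac1{20g}+\frac4{\sqrt m}\le\frac1{10g}.$$
Summing over $a\le g$ completes the proof. $\square$

### 5.3 Tariffs

*Proof of Theorem 3.3.* Suppose first that $f$ vanishes at a positive point. Then $f(v)=0$ for some $v\in(0,1/2]$. Take one Poisson arm of weight 1 and $K-1$ Poisson arms of weight $v$. Then $F=f(1)$, while $\tau\to\infty$ as $K\to\infty$. By Lemma 5.6, $R(f)=\infty$, in agreement with all the claims. From now on, $f$ is positive on $(0,1]$.

*Upper bound.* In Theorem 3.1, the sum is $O(F\log(1/\delta)/\epsilon^2)$, and $c_r\le f(w_1)$. It remains to bound $f(w_1)\tau$. Fix $i\ge2$ with $w_i>0$. Since $F\ge i\,f(w_i)$,
$$f(w_1)\log i\le f(w_1)\log\frac F{f(w_1)}+f(w_1)\log\frac{f(w_1)}{f(w_i)}\le F\Big(1+\log\frac{f(w_1)}{f(w_i)}\Big).$$
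We have $d(u,w_i)\ge G_i^2\ge\epsilon^2/9$. So it suffices to show that $\log(f(w_1)/f(w_i))\le45\Lambda(f)\,d(u,w_i)$ when $w_i<w_1$.

If $u\le1$, this follows from the pair $(w,v)=(u,w_i)$ in the definition of $\Lambda$. If $u>1$, use $w=1$ and $v=\min(w_i,1-2\epsilon)$, for which $d(1,v)\le\max(d(u,w_i),5\epsilon^2)\le45\,d(u,w_i)$. Therefore $f(w_1)\tau\le F\cdot(9/\epsilon^2+45\Lambda(f))$.

*Lower bound.* A cost bound that holds with probability at least $1/2$ for a random order also does so for some fixed order. Applying Theorem 3.2 to two arms of weight $1/2$ thus gives $R(f)=\Omega(\log(1/\delta)/\epsilon^2)$.

Now take $0<v<w-\epsilon$ with $f(w)>f(v)$, and set $K=\lceil f(w)/f(v)\rceil$. Consider one Poisson arm of weight $w$ and $K-1$ Poisson arms of weight $v$. Then $F\le2f(w)$ and $g=1$. By Lemma 2.2(b),
$$\tau=\frac{\log K}{d(w+\epsilon,v)}\ge\frac{\log(f(w)/f(v))}{4\,d(w,v)}.$$
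If $\tau\ge A'/G_2^2$, then Lemma 5.6 gives $R(f)\ge\tau/8$. Otherwise $\tau=O(1/\epsilon^2)$, and $R(f)=\Omega(\tau)$ by the previous paragraph. Taking the supremum over $w$ and $v$ gives $R(f)=\Omega(\Lambda(f))$.

*Finiteness.* Suppose that $f(v)\ge f(1)(v/e)^\alpha$ on $(0,1]$. For $0<v<w-\epsilon$, Lemma 2.2(a) gives
$$\log\frac{f(w)}{f(v)}\le\alpha\log\frac ev\le\alpha\Big(1+\log\frac1w\Big)\log\frac{ew}v\le\frac\alpha w\log\frac{ew}v\le\frac{6\alpha}{\epsilon^2}\,d(w,v).$$
Hence $\Lambda(f)\le6\alpha/\epsilon^2$.

Conversely, let $\alpha:=\Lambda(f)<\infty$. Since $d(1,v)\le\log(1/v)$, we have $f(v)\ge f(1)v^\alpha$ for $0<v\le1/2$. For larger $v$, monotonicity gives $f(v)\ge f(1)2^{-\alpha}$. In both cases $f(v)\ge f(1)(v/e)^\alpha$. $\square$

## 6 Conclusion

We showed that the pay-per-reward guarantee extends exactly to the tariffs that vanish at most polynomially at zero, and that one algorithm, given no information about prices, attains the optimal coefficient for all of them. The instance-specific bounds leave three gaps: the doubly logarithmic term, the restrictions on the weights in Theorem 3.2, and the difference between $c_r$ and $c_{\min}$. Closing the last gap may require an algorithm that deliberately seeks the cheapest acceptable arm.

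# Supplementary Material

## A Proof of Lemma 2.2

The two general bounds follow by applying $\log z\le z-1$ to $z=\sqrt{v/w}$ and to $z=w/v$; they are immediate for $w=0$. For $w>v$, write $d(w,v)=\int_v^w\frac{w-z}z\,dz$. This gives the monotonicity claims, and also $d\ge(w-v)^2/(2w)$.

(a) If $v\ge w/2$, then $d\le(w-v)^2/v\le2D$. Otherwise $d\le w\log(w/v)\le4D$. For the lower bound, if $w/v\le e^2$, then $d\ge(w-v)^2/(2w)\ge D/6$. Otherwise $d\ge w(\log(w/v)-1)\ge\frac w3\log(ew/v)\ge D/3$.

(b) The ratio $d(v+s,v)/s^2=\int_0^1\frac{1-z}{v+zs}\,dz$ is nonincreasing in $s$.

(c) If $v\ge w/2$, then $\log(w/v)\le2(w-v)/w$. Otherwise $2(w-v)/w\ge1$. In both cases $\log(w/v)\le2D/(w-v)$, and the claim follows from (a). $\square$

## B Proof of Lemma 2.3

Write $x=x_i$ and $N=\lceil2^{16}n\rceil$. For $j\ge0$, let $\ell_j=256\cdot4^j$ and $q_j=\lfloor N/\ell_j\rfloor$. For each $j$ with $q_j\ge1$, form $q_j$ disjoint blocks of size $\ell_j$ from the sample. Let $M_j$ be the lower median of the block means, and let $I_j$ be the closed interval of radius $2^{-j}$ around $\sqrt{M_j}$. Intersect $[0,1]$ with $I_0,I_1,\ldots$ in turn, for as long as the result remains non-empty. Let $\hat x$ be the smallest point of the last non-empty set. If all rewards are zero, then $\hat x=0$. This also settles the case $x=0$.

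Let $s=2^{-j}$, and let $Z$ be the mean of a block of size $\ell_j$. If $|\sqrt Z-x|>s$, then $|Z-x^2|>s(x+s)/2$. (For a downward deviation, note that necessarily $s<x$.) Since $\mathrm{Var}(Z)\le x^2/\ell_j$, Chebyshev's inequality bounds the probability of this event by $\frac1{64}\big(\frac x{x+s}\big)^2$. If $x\notin I_j$, then at least half of the blocks deviate in this way. Therefore
$$\mathbb P[x\notin I_j]\le2^{q_j}\Big(\frac x{8(x+s)}\Big)^{q_j}\le\Big(\frac x{e(x+2^{-j})}\Big)^{q_j}=:p_j.$$

The claim is trivial for $t>1$. For $t\le1$ with $nt^2\ge1$, choose $j$ such that $2\cdot2^{-j}<t\le4\cdot2^{-j}$. Then $q_j\ge8nt^2$, and $\log(e(1+2^{-j}/x))\ge\frac14\log(e(1+t/x))$. Hence $p_j\le\exp(-2n\varphi(x,t))$.

For $l\le j$ we have $q_l\ge4^{j-l}q_j$, so $p_l\le p_j^{4^{j-l}}$. It follows that $\sum_{l\le j}p_l\le2p_j\le\exp(-n\varphi(x,t))$. Outside an event of at most this probability, $x$ lies in all of $I_0,\ldots,I_j$. Then $\hat x\in I_j$ as well, and $|\hat x-x|\le2\cdot2^{-j}<t$. $\square$
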